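\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ba}{\bar a}
\newcommand{\popt}{\pi^{\mathrm{opt}}}

\title{\bf Counterfactually Fair Reinforcement Learning without Recoverable Noise}
\author{Claude}
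\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequential treatment policy is counterfactually fair (CF) if its decisions for a subject would not change with the subject's sensitive attribute. Wang et al.\ (2025) proved that a stationary policy is optimal within a particular class of CF policies. Their theorem, and the later work built on it, assumes that the exogenous noise can be recovered from the observed history. This typically fails for binary, ordinal and censored outcomes. We remove the assumption. For arbitrary Borel structural equations and a discrete or continuous attribute, we give a necessary and sufficient condition for a policy to be CF. We prove that a deterministic stationary policy is optimal among all CF policies, and that asymptotically fair policies cannot beat it in the limit. Its state is a distribution over counterfactual states, updated online from the factual trajectory. We compute the update for monotone mechanisms with ties, and exhibit an eight-state model in which every optimal CF policy must retain this distribution. For finite models we give a learning algorithm with regret $O(n^{-1/2})$ whose output, with high probability, is exactly fair at all times once the sample size $n$ is large.
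\end{abstract}

\section{Introduction}

Reinforcement learning (RL) is increasingly used to allocate care over time, and a policy that serves a population well on average can treat its groups very differently. Counterfactual fairness \citep{kusner} addresses this at the level of the individual. It asks that a decision be unaffected by a change of the sensitive attribute when the individual's exogenous noise is held fixed.

\citet{wang} brought this notion to contextual Markov decision processes (CMDPs). They showed that any policy based on the counterfactual trajectories of all groups is CF. Their central result is that, within this class, some optimal policy is a fixed function of the current counterfactual states. Both statements assume that the observed history determines the noise. Three kinds of outcome show what this assumption involves.
\begin{enumerate}[leftmargin=*]
\item \textit{A continuous score with additive noise.} The residual equals the noise, so the assumption holds.
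\item \textit{A score with a floor.} A patient who reports zero reveals only that the noise fell below a threshold. The score that the patient would have reported in another group may be unknown, and this uncertainty carries over to later weeks.
\item \textit{A binary indicator.} If the indicator determines its own noise, that noise has at most two values. The success probability then takes at most two values over all states, actions and groups, which excludes ordinary logistic models.
\end{enumerate}
Bounded self-reported scores, such as the pain scores that motivated \citet{wang}, commonly have floors or only a few levels. The counterfactual states then cannot be computed even when the causal model is known, so the stationary policies of their theorem cannot be run. This paper determines which policies are fair in that situation and which of them is best.

\paragraph{Contributions}
(i) We characterize all CF policies, with no condition on the structural equations beyond measurability. The information that a fair policy may use is generated one step at a time by a sequential preprocessing algorithm (Theorem~\ref{thm:char}).
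(ii) We prove that a deterministic stationary function of the preprocessed state is optimal among all CF policies (Theorem~\ref{thm:opt}). This is our main result, and Theorem~2 of \citet{wang} is a special case.
(iii) We make the preprocessing explicit for monotone mechanisms with ties (Proposition~\ref{prop:mono}), and show that its state cannot be reduced in general (Theorem~\ref{thm:min}).
(iv) In finite models, we bound the regret and unfairness of a learned policy without a margin condition (Theorem~\ref{thm:learn}).

\paragraph{Related Work on Fair RL and Common Information}
The closest later work is \citet{zhang}, who replace additive noise by strictly monotone noise when estimating counterfactuals. They keep the assumption that the noise is a function of the history, and rely on the structural theorems of \citet{wang}. For a single decision, \citet{nilforoshan} and \citet{fawkes} allow unrecoverable noise and show that fair rules can be forced to be constant. Lemma~\ref{lem:as} below is a randomized, quantitative form of an equivalence noted by \citet{fawkes}.

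That lemma identifies fair information with common information in the sense of \citet{gacs}. For independent repetitions, common information accumulates coordinate by coordinate \citep{gacs,witsenhausen}. For dependent sequences it is in general a property of whole histories, as in the consensus games of \citet{berwanger}. Dynamic programming over conditional laws is classical \citep{astrom}, and \citet{nayyar} apply it to information that agents share by a prescribed protocol. In our problem no such protocol is given. The new step is to prove that the common information of the counterfactual histories obeys a recursion, and to identify that recursion.

\paragraph{Paper organization}
Sections~\ref{sec:pre} and~\ref{sec:cf} set out the model and the fairness criterion. Section~\ref{sec:char} contains the structural results, Section~\ref{sec:learn} treats learning, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Materials.

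\section{Preliminaries}\label{sec:pre}

\subsection{Structural causal model of a CMDP}

Let $Z$ be the sensitive attribute, and let $S_t,A_t,R_t$ be the state, action and reward at time $t\ge1$. A bar denotes a sequence, as in $\bar U_t=(U_1,\dots,U_t)$. We write $\cP(\cdot)$ for the probability measures on a space.

\begin{assumption}[Stationary CMDP]\label{asm:model}
The spaces $\cZ,\cS,\cU$ are standard Borel and the action set $\cA$ is finite. The variables $Z\sim p$, $U_1\sim\nu_\circ$ and $U_2,U_3,\ldots\sim\nu$ are independent. With $X_t=(Z,S_t)\in\cX=\cZ\times\cS$,
\[
S_1=f_\circ(Z,U_1),\qquad Y_{t+1}:=(S_{t+1},R_t)=f(X_t,A_t,U_{t+1}),
\]
where $f_\circ$ and $f=(f^S,f^R)$ are Borel and $|f^R|\le R_{\max}$ for some $R_{\max}>0$.
\end{assumption}

This is the stationary model of \citet{wang}, with the state noise and reward noise collected in one variable. We treat the initial step as one more transition. Fix $s_0\in\cS$, put $X_0=(Z,s_0)$, and introduce a dummy action $a_0=\circ$ with $f((z,s),\circ,u)=(f_\circ(z,u),0)$. Whenever the action is $\circ$, the symbol $\nu$ stands for $\nu_\circ$.

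The history is $H_t=(Z,\bar Y_t,\bar A_{t-1})$, with $H_0=Z$. A policy $\pi$ is a sequence of Borel rules $\pi_t(a\mid H_t)$, executed with independent randomization. For a fixed $\gamma\in(0,1)$, its value is $J(\pi)=\E_\pi\sum_{t\ge1}\gamma^{t-1}R_t$.

\subsection{Counterfactual histories}

For a fixed action sequence $\ba$, let $h_t(z,\ba,\bar U_t)$ be the history that the structural equations produce with attribute $z$. Put $H_t^{\ba}=h_t(Z,\ba,\bar U_t)$, and use the same superscript for functions of this history. Conditioning on $Z$ and the noise shows that, for bounded Borel $g$,
\begin{equation}\label{eq:weights}
\E_\pi\, g(H_{t+1})=\sum_{\ba_t}\E\big[\rho_t^{\ba}\,g(H_{t+1}^{\ba})\big],
\qquad \rho_t^{\ba}=\prod_{i=1}^t\pi_i(a_i\mid H_i^{\ba}).
\end{equation}
The weight $\rho_t^{\ba}$ is a function of the history. Hence the posterior of the noise given an observed history does not depend on the policy that collected it.

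We call the noise \emph{recoverable} if $\bar U_t$ is almost surely a Borel function of $H_t^{\ba}$ for all $t$ and $\ba$. This is Assumption~3 of \citet{wang}. We use it only when comparing with their results.

\section{Counterfactual Fairness in RL}\label{sec:cf}

To evaluate a counterfactual decision, one draws the noise from its posterior, changes the attribute, keeps the past actions, and applies the policy to the resulting history. Let $Z'\sim p$ be independent of everything else, and define
\[
D_t^\pi(\ba,a)=\E\Big|\,\E\big[\pi_t\big(a\mid h_t(Z',\ba,\bar U_t)\big)\bigm| H_t^{\ba},Z'\big]-\pi_t(a\mid H_t^{\ba})\Big|.
\]

\begin{definition}[Counterfactual fairness]\label{def:cf}
A policy $\pi$ is CF if $D_t^\pi(\ba,a)=0$ for all $t,\ba,a$. A sequence of policies $\pi^{(m)}$ is asymptotically CF if $D_t^{\pi^{(m)}}(\ba,a)\to0$ for each fixed $t,\ba,a$.
\end{definition}

For finitely many groups, the first part is Definition~3 of \citet{wang}, imposed at almost every history, with abduction by the posterior as in their Remark~2. Now let
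\[
\cG_t^{\ba}=\sigma(H_t^{\ba})\cap\sigma(\bar U_t),
\]
where both $\sigma$-fields are first augmented by the null sets. A variable is $\cG_t^{\ba}$-measurable when it is almost surely a function of the history and also almost surely a function of the noise.

\begin{lemma}\label{lem:as}
Let $W=\pi_t(a\mid H_t^{\ba})$. Then $\E\operatorname{Var}(W\mid\bar U_t)\le D_t^\pi(\ba,a)$. Moreover, $D_t^\pi(\ba,a)=0$ if and only if $W$ is $\cG_t^{\ba}$-measurable.
\end{lemma}

\begin{remark}\label{rem:retro}
An intersection of this kind need not grow through fresh noise alone. Let $Z,U_1$ be fair bits, $S_1=Z\oplus U_1$ and $S_2=Z$, and delete $Z$ from the history. At time $1$ the intersection is trivial. No further noise acts, yet at time $2$ the intersection contains $U_1=S_1\oplus S_2$. Theorem~\ref{thm:char} shows that, with the full history $H_t$, old noise never becomes usable later in this way.
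\end{remark}

\section{Characterizing Counterfactually Fair Policies}\label{sec:char}

In this section the structural equations are known.

\subsection{Preprocessing into counterfactual distributions}

Suppose that $X_t$ has law $b\in\cP(\cX)$ given the fair information so far, and that action $a$ is taken. Let $\cC_{b,a}$ be the $\sigma$-field of Borel sets $\Gamma\subseteq\cU$ with the following property:
\begin{center}
for $b$-almost every $x$, the indicator $1_\Gamma$ is $\nu$-a.e.\ a Borel function of $f(x,a,\cdot)$.
\end{center}
It describes the part of the new noise that the outcome reveals, whichever attribute and state are drawn from $b$.

\begin{lemma}[Shared noise]\label{lem:shared}
There are jointly Borel maps $c(b,a,u)$ and $\hat c(b,a,x,y)$, with values in $\cP(\cU)$, such that for every $(b,a)$:
\begin{enumerate}[label=(\roman*)]
\item $u\mapsto c(b,a,u)$ is a $\cC_{b,a}$-measurable version of the conditional law of $U\sim\nu$ given $\cC_{b,a}$;
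\item $\hat c(b,a,x,f(x,a,u))=c(b,a,u)$ for $b\otimes\nu$-almost every $(x,u)$.
\end{enumerate}
\end{lemma}

Part (ii) says that this conditional law can be computed from an observed transition. For $\lambda\in\cP(\cU)$, let $\Psi(b,a,\lambda)$ be the law of $(z,f^S(x,a,u))$ when $x=(z,s)\sim b$ and $u\sim\lambda$ are independent. The map $\Psi$ is Borel.

\begin{algorithm}[ht]
\caption{Sequential preprocessing into counterfactual distributions}\label{alg:pre}
\begin{algorithmic}[1]
\Require One subject's trajectory, observed online.
\State Set $B_0=p\otimes\delta_{s_0}$ and $A_0=\circ$.
\For{$t=0,1,2,\dots$}
\State Extract the shared noise: $C_{t+1}=\hat c(B_t,A_t,X_t,Y_{t+1})$.
\State Propagate it through all groups: $B_{t+1}=\Psi(B_t,A_t,C_{t+1})$.
\EndFor
\Ensure Preprocessed states $B_1,B_2,\dots$
\end{algorithmic}
\end{algorithm}

The $Z$-marginal of $B_t$ is always $p$. With $K$ groups, $B_t$ therefore amounts to $K$ distributions on $\cS$, which replace the $K$ counterfactual states of \citet{wang}.

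\begin{theorem}[Complete characterization]\label{thm:char}
Under Assumption~\ref{asm:model}, for every $\ba$ and $t\ge1$:
\begin{enumerate}[label=(\roman*)]
\item $C_t^{\ba}=c(B_{t-1}^{\ba},a_{t-1},U_t)$ almost surely;
\item $\cG_t^{\ba}=\sigma(\bar C_t^{\ba})$ up to null sets, and $B_t^{\ba}$ is the conditional law of $X_t^{\ba}$ given $\cG_t^{\ba}$.
\end{enumerate}
Consequently, $\pi$ is CF if and only if there are Borel maps $\phi_t$ with
$\pi_t(\cdot\mid H_t^{\ba})=\phi_t(\bar C_t^{\ba},\ba_{t-1})$ almost surely, for all $t$ and $\ba$.
\end{theorem}

\subsection{Stationarity of the optimal policy}

Put $r(b,a)=\iint f^R(x,a,u)\,b(dx)\,\nu(du)$. The equations
\begin{equation}\label{eq:bellman}
Q(b,a)=r(b,a)+\gamma\int V\big(\Psi(b,a,c(b,a,u))\big)\,\nu(du),\qquad V(b)=\max_{a\in\cA}Q(b,a)
\end{equation}
define a $\gamma$-contraction on bounded Borel functions, so they have a unique such solution. Let $\popt(b)$ be the first maximizer of $Q(b,\cdot)$ in a fixed ordering of $\cA$. Put $J^*=\E V(B_1)$.

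\begin{theorem}[Optimality among all fair policies]\label{thm:opt}
Under Assumption~\ref{asm:model}:
\begin{enumerate}[label=(\roman*)]
\item The deterministic stationary policy $A_t=\popt(B_t)$ is CF, and
\[
J(\popt)=J^*=\sup\{J(\pi):\pi\text{ is CF}\}.
\]
The supremum includes all randomized and history-dependent CF policies.
\item A CF policy is optimal if and only if, under it, $Q(B_t,A_t)=V(B_t)$ almost surely for every $t\ge1$.
\item Every asymptotically CF sequence satisfies $\limsup_m J(\pi^{(m)})\le J^*$.
\end{enumerate}
\end{theorem}

Part (iii) makes $J^*$ the right benchmark for learned policies, which are usually fair only in the limit. By Theorem~\ref{thm:char}(i) and \eqref{eq:weights}, the tuples $(B_t,A_t,r(B_t,A_t),B_{t+1})$ are transitions of the Markov decision process behind \eqref{eq:bellman} under any behavior policy, fair or not. Logged trajectories can thus be preprocessed first and passed to an offline RL method afterwards.

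\begin{corollary}[Recoverable noise]\label{cor:rec}
Suppose also that the noise is recoverable and that $\cZ=\{z^{(1)},\dots,z^{(K)}\}$, with probabilities $p_k>0$. Let $S_t^{(k)}$ be the counterfactual state in group $z^{(k)}$. Then $B_t=\sum_kp_k\,\delta_{(z^{(k)},S_t^{(k)})}$ almost surely, so a stationary function of $(S_t^{(1)},\dots,S_t^{(K)})$ is optimal among all CF policies. The value $J^*$ is also attained by a policy whose decisions are invariant to changes of both the attribute and the past actions.
\end{corollary}

The first conclusion contains Theorem~2 of \citet{wang}. It also answers, in the negative, their question of whether a CF policy outside their class can have higher value. The second conclusion shows that their strict version of CF does not lower the optimal value, contrary to what their discussion anticipates.

\subsection{Monotone mechanisms with ties}

Suppose that $Y_{t+1}$ has $d$ real coordinates, that $U_{t+1}$ is uniform on $(0,1)^d$, and that $Y_{t+1}^j=f_j(X_t,A_t,U_{t+1}^j)$ is nondecreasing in $U_{t+1}^j$. Continuous, censored and discrete coordinates may be mixed. Let $F_j(\cdot\mid x,a)$ be the conditional distribution function of coordinate $j$, and let $L_j(x,a)\subseteq[0,1]$ be the closure of its range. Define
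\[
L_j(b,a)=\{v:\ v\in L_j(x,a)\text{ for $b$-almost every }x\}.
\]
For a closed set $L\subseteq[0,1]$ containing $0$ and $1$, write $\lceil v\rceil_L=\min\{w\in L:w\ge v\}$.

\begin{proposition}[Rounded ranks]\label{prop:mono}
The sets $L_j(b,a)$ are closed. Up to null sets, $\cC_{b,a}$ is generated by $\lceil u^j\rceil_{L_j(b,a)}$, $j=1,\dots,d$. Almost surely,
\[
\lceil U_{t+1}^j\rceil_{L_j(B_t,A_t)}=\big\lceil F_j(Y_{t+1}^j\mid X_t,A_t)\big\rceil_{L_j(B_t,A_t)}.
\]
\end{proposition}

A fair policy may therefore use exactly the conditional ranks, each rounded up to the next level common to all the counterfactual distributions. These quantities depend only on the transition laws. If all $F_j$ are continuous, no rounding occurs and Algorithm~\ref{alg:pre} reduces to the quantile matching of \citet{zhang}.

For a score with a floor, let $S_{t+1}=\max\{0,\mu(X_t,A_t)+\varepsilon_{t+1}\}$, where $\varepsilon_{t+1}$ has continuous distribution function $G$. Then $L(b,a)=\{0\}\cup[v^*,1]$, where $v^*$ is the $b$-essential supremum of $G(-\mu(x,a))$. Ranks above $v^*$ may be used exactly, and ranks below it must be pooled.

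\subsection{Minimality of the state}

A \emph{controller} implements a policy through a memory $M_t$. Here $M_1$ is a function of $X_1$, the update is $M_{t+1}=\psi_t(M_t,X_t,A_t,Y_{t+1})$, and $A_t$ is drawn from a law depending on $(t,M_t,X_t)$. With recoverable noise, $K$ groups and finite $\cS$, Corollary~\ref{cor:rec} gives an optimal CF controller with at most $|\cS|^K$ memory values. No such bound holds in general.

\begin{theorem}[Minimality]\label{thm:min}
There is a stationary CMDP with two groups, two actions and eight states that has the following property. For every controller that implements an optimal CF policy and every $t\ge2$, the pair $(M_t,X_t)$ determines $B_t$ almost surely, and $M_t$ takes at least $2^{t-2}$ values.
\end{theorem}

\section{Counterfactually Fair Policy Learning}\label{sec:learn}

We now let the transition laws be unknown, in a finite model.

\begin{assumption}[Finite model and data]\label{asm:finite}
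The sets $\cZ,\cS$ and the outcome set $\cY$ are finite, and $p$ is known and positive. The outcome laws form a table $P=(P_{x,a})$ with $m$ rows, the initial rows included. It lies in a known set $\cM$ of tables. Each table in $\cM$ defines a model through $f(x,a,u)=\kappa(P_{x,a},u)$, where $\kappa$ and $\nu_\circ=\nu$ are known. For any rows $\lambda,\lambda'$ of tables in $\cM$,
\[
\kappa(\lambda,U)\sim\lambda,\qquad \nu\{\kappa(\lambda,U)\ne\kappa(\lambda',U)\}\le\Lambda\|\lambda-\lambda'\|_1.
\]
The data consist of independent draws, $n$ from each row of $P$.
\end{assumption}

The monotone mechanisms above qualify, with $\Lambda$ equal to the total number of levels of all coordinates. Indeed, two quantile functions can disagree at $u$ only if $u$ lies between the two distribution functions at some level.

\begin{remark}[Plugging in can fail]\label{rem:plug}
Take two groups, $S_1=1\{U_1>q_Z\}$ with uniform $U_1$, $S_{t+1}=S_t$ and $R_t=1\{A_t=S_t\}$. If $q_1=q_2=1/2$, then $J^*=1/(1-\gamma)$. With probability tending to one, the empirical thresholds are distinct points of $(0,1)$. By Proposition~\ref{prop:mono}, the fitted model then has no shared noise. Its optimal CF policy ignores the state and earns $J^*/2$.
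\end{remark}

Sampling error thus destroys shared information. Algorithm~\ref{alg:learn} avoids this by optimism over a confidence set, a device familiar from exploration in online RL \citep{jaksch}. We write $J_P$ and $J^*(P)$ for values under the table $P$.

\begin{algorithm}[ht]
\caption{Optimistic fair policy learning}\label{alg:learn}
\begin{algorithmic}[1]
\Require Empirical table $\hat P$ and level $\alpha\in(0,1)$.
\State Set $\eta=\sqrt{2\{|\cY|\log2+\log(m/\alpha)\}/n}$.
\State Let $\hat\cM=\{P'\in\cM:\max_{x,a}\|P'_{x,a}-\hat P_{x,a}\|_1\le\eta\}$. If it is empty, use $\cM$.
\State Choose $\tilde P\in\hat\cM$ with $J^*(\tilde P)\ge\sup_{P'\in\hat\cM}J^*(P')-R_{\max}\eta$.
\Ensure The policy $\hat\pi$ given by Algorithm~\ref{alg:pre} and Theorem~\ref{thm:opt} for the table $\tilde P$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical analysis}

Let $\Delta$ be the smallest positive value of $\nu\{f(x,a,U)=y,\ f(x',a,U)=y'\}$ in the true model, over all rows $(x,a),(x',a)$ and outcomes $y,y'$. The algorithm does not need to know $\Delta$.

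\begin{theorem}[Regret and unfairness]\label{thm:learn}
Under Assumptions~\ref{asm:model} and~\ref{asm:finite}, with probability at least $1-\alpha$ over the data, all of the following hold in the true model.
\begin{enumerate}[label=(\roman*)]
\item $J^*(P)-J_P(\hat\pi)\le5R_{\max}\eta/(1-\gamma)^2$.
\item For all $z,z',\ba$ and $t$, the probability that $\hat\pi$ decides differently at $h_i(z,\ba,\bar U_i)$ and $h_i(z',\ba,\bar U_i)$ for some $i\le t$ is at most $4\Lambda\eta t$.
\item If $4\Lambda\eta<\Delta$, then $\hat\pi$ is exactly CF at all times.
\end{enumerate}
\end{theorem}

The bounds in (i) and (ii) are of order $n^{-1/2}$ uniformly over $\cM$, although Remark~\ref{rem:plug} shows that $J^*$ can be discontinuous in $P$. They complement the bounds of \citet{wang} and \citet{zhang}, which concern linear function approximation with recoverable noise.

\section{Discussion}\label{sec:disc}

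Stationarity of the optimal fair policy does not depend on recovering the noise. It holds in every stationary CMDP once counterfactual states are replaced by counterfactual distributions. Three limitations remain.

\paragraph{Knowledge of the mechanism}
CF depends on how counterfactual outcomes are coupled, and data alone do not determine that coupling. Theorems~\ref{thm:char} and~\ref{thm:opt} hold for every mechanism. Applying them still requires a choice of one, such as monotonicity.

\paragraph{The cost of exact fairness}
The shared noise can be trivial, in which case every CF policy ignores the subject's data. The single-stage results of \citet{nilforoshan} and \citet{fawkes} indicate that this is common in discrete models. For a score with a floor, by contrast, all ranks above $v^*$ remain usable. We have not characterized the optimum when a fixed positive amount of unfairness is allowed.

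\paragraph{Computation and continuous models}
We make no claim that \eqref{eq:bellman} or Algorithm~\ref{alg:learn} can be solved efficiently. The structural theorems cover general state spaces, but the learning guarantee covers only finite ones.

\appendix
\section*{Supplementary Materials}

We use two standard results.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item A Borel probability kernel from a standard Borel space to a product of two such spaces factors into its first marginal and a conditional kernel. The conditional kernel can be chosen jointly Borel in the parameter and the conditioning value \citep[Proposition~7.27]{bertsekas}.
\item Let a Markov kernel $T$ preserve a probability measure $\nu$, and let $g$ be bounded and measurable. Then $k^{-1}\sum_{i<k}T^ig$ converges $\nu$-a.e.\ to the orthogonal projection of $g$ onto $\{g'\in L^2(\nu):Tg'=g'\}$. This combines Hopf's pointwise ergodic theorem with the mean ergodic theorem \citep[Chapter~1]{krengel}.
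\end{enumerate}

\section{Proofs of Lemmas~\ref{lem:as} and~\ref{lem:shared}}

\begin{proof}[Proof of Lemma~\ref{lem:as}]
Let $W'=\pi_t(a\mid h_t(Z',\ba,\bar U_t))$. Given $\bar U_t$, the variables $W$ and $W'$ are independent and identically distributed. Since $0\le W\le1$,
\[
\E\operatorname{Var}(W\mid\bar U_t)=\E W^2-\E WW'=\E\big[W\big(W-\E[W'\mid H_t^{\ba},Z']\big)\big]\le D_t^\pi(\ba,a).
\]
If the right side vanishes, $W$ is almost surely a function of $\bar U_t$, so it is $\cG_t^{\ba}$-measurable. Conversely, suppose $W=\phi(\bar U_t)$ almost surely. The pairs $(Z',\bar U_t)$ and $(Z,\bar U_t)$ have the same law, so $W'=\phi(\bar U_t)=W$ almost surely. Hence $D_t^\pi(\ba,a)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shared}]
We reach the intersection of $\sigma$-fields by iterating conditional expectations, an idea found in \citet{burkholder}. This makes the construction measurable in $b$.

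By a Borel isomorphism we may take $\cU$ to be a compact metric space. By (F1), there is a jointly Borel version $q(dv\mid x,a,y)$ of the law of $U\sim\nu$ given $f(x,a,U)=y$. Define
\[
\Pi_{x,a}g(u)=\int g(v)\,q\big(dv\mid x,a,f(x,a,u)\big),\qquad T_{b,a}g(u)=\int\Pi_{x,a}g(u)\,b(dx).
\]
The operator $\Pi_{x,a}$ is the orthogonal projection of $L^2(\nu)$ onto the functions of $f(x,a,\cdot)$. The Markov kernel $T_{b,a}$ preserves $\nu$ and is jointly Borel in $(b,a,u)$. For Borel $g\in L^2(\nu)$,
\begin{equation}\label{eq:fixed}
g\text{ is $\cC_{b,a}$-measurable}\iff \Pi_{x,a}g=g\text{ for $b$-a.e.\ }x\iff T_{b,a}g=g,
\end{equation}
with equalities in $L^2(\nu)$. The first equivalence follows by applying the definition of $\cC_{b,a}$ to the countably many sets $\{g\le\theta\}$ with $\theta$ rational. In the second, the forward direction follows by averaging over $x$. The reverse direction follows from
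\[
\langle g,g-T_{b,a}g\rangle=\int\|g-\Pi_{x,a}g\|^2\,b(dx).
\]

Let $c(b,a,u)$ be the weak limit of $k^{-1}\sum_{i<k}T_{b,a}^i(u,\cdot)$ when it exists, and $\nu$ otherwise. This map is jointly Borel. Fix $(b,a)$ and a countable dense set $\mathcal D$ of continuous functions on $\cU$. By (F2) and \eqref{eq:fixed}, for $\nu$-a.e.\ $u$ the averages of every $g\in\mathcal D$ converge to $\E[g\mid\cC_{b,a}](u)$. Since $\cU$ is compact, the weak limit exists at these $u$, and
\[
\int g\,dc(b,a,u)=\E[g\mid\cC_{b,a}](u)\qquad\nu\text{-a.e.}
\]
A monotone class argument extends this identity to bounded Borel $g$. The field $\cC_{b,a}$ contains all $\nu$-null Borel sets, so $c(b,a,\cdot)$ is $\cC_{b,a}$-measurable. This proves (i).

Define $\hat c(b,a,x,y)=\int c(b,a,v)\,q(dv\mid x,a,y)$, a mixture of probability measures. For $g\in\mathcal D$, put $g^*(u)=\int g\,dc(b,a,u)$. By (i) and \eqref{eq:fixed},
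\[
\int g\,d\hat c\big(b,a,x,f(x,a,u)\big)=\Pi_{x,a}g^*(u)=g^*(u)\qquad b\otimes\nu\text{-a.e.}
\]
The set $\mathcal D$ is countable and determines measures, so (ii) follows.
\end{proof}

We record two consequences of (i). By the tower property, the law of $U$ given $c(b,a,U)$ is $c(b,a,U)$. Also, every bounded $\cC_{b,a}$-measurable $g$ satisfies
\begin{equation}\label{eq:reproduce}
g(u)=\int g\,dc(b,a,u)\qquad\nu\text{-a.e.}
\end{equation}

\section{Proof of Theorem~\ref{thm:char}}

\begin{proof}
Fix $\ba$ and drop the superscript. Statement (ii) holds at $t=0$, where $\cG_0$ is trivial and $B_0$ is the law of $X_0$. Assume (ii) at time $t$ and write $a=a_t$. We prove (i) and (ii) at time $t+1$. By construction, $\bar C_t$ is a Borel function of $H_t$, and $B_t$ is a Borel function of $\bar C_t$.

\paragraph{Step 1: the extracted noise is fair.}
The noise $U_{t+1}$ is independent of $(Z,\bar U_t)$. Hence, given $\bar C_t$, the pair $(X_t,U_{t+1})$ has law $B_t\otimes\nu$. Lemma~\ref{lem:shared}(ii) gives $C_{t+1}=c(B_t,a,U_{t+1})$ almost surely, which is (i). By induction, $\bar C_t$ is almost surely a function of $\bar U_t$. So $\bar C_{t+1}$ is almost surely a function of $\bar U_{t+1}$, and $\sigma(\bar C_{t+1})\subseteq\cG_{t+1}$.

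\paragraph{Step 2: the update is correct.}
Given $\bar C_t$, the variable $C_{t+1}$ is a function of $U_{t+1}$, which is independent of $X_t$. Conditioning further on $C_{t+1}$ leaves the law of $X_t$ unchanged, preserves the independence, and gives $U_{t+1}$ the law $C_{t+1}$. So the law of $X_{t+1}$ given $\bar C_{t+1}$ is $\Psi(B_t,a,C_{t+1})=B_{t+1}$.

\paragraph{Step 3: no old noise becomes fair.}
Let $W$ be bounded and $\cG_{t+1}$-measurable. There are bounded Borel $g$ and $\phi$ with
\[
W=g\big(H_t,f(X_t,a,U_{t+1})\big)=\phi(\bar U_t,U_{t+1})\quad\text{a.s.}
\]
By independence and Fubini's theorem, for $\nu$-a.e.\ fixed $u$,
\[
g\big(H_t,f(X_t,a,u)\big)=\phi(\bar U_t,u)\quad\text{a.s.}
\]
The left side is a function of $H_t$, because $H_t$ determines $X_t$. The right side is a function of $\bar U_t$. This variable is therefore $\cG_t$-measurable, and by induction it equals its conditional expectation given $\bar C_t$. That conditional expectation is $\chi(\bar C_t,u)$, where
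\[
\chi(\bar c,u)=\int\phi(\bar v,u)\,\Pr(\bar U_t\in d\bar v\mid\bar C_t=\bar c)
\]
is bounded and jointly Borel. By Fubini's theorem again, $W=\chi(\bar C_t,U_{t+1})$ almost surely, and almost surely
\begin{equation}\label{eq:section}
\chi(\bar C_t,\cdot)=g\big(H_t,f(X_t,a,\cdot)\big)\qquad\nu\text{-a.e.}
\end{equation}

\paragraph{Step 4: only shared new noise is fair.}
Define the nonnegative Borel function
\[
e(\bar c,x)=\|\chi(\bar c,\cdot)-\Pi_{x,a}\chi(\bar c,\cdot)\|^2_{L^2(\nu)}.
\]
By \eqref{eq:section}, $e(\bar C_t,X_t)=0$ almost surely. Conditioning on $\bar C_t$ gives $\int e(\bar C_t,x)\,B_t(dx)=0$ almost surely. By \eqref{eq:fixed}, the function $\chi(\bar C_t,\cdot)$ is then almost surely $\cC_{B_t,a}$-measurable. Applying \eqref{eq:reproduce} conditionally on $\bar C_t$, and using Step~1, we obtain
\[
W=\chi(\bar C_t,U_{t+1})=\int\chi(\bar C_t,v)\,C_{t+1}(dv)\quad\text{a.s.}
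\]
So $W$ is almost surely a function of $\bar C_{t+1}$. With Steps~1 and~2, this proves (ii) at time $t+1$.

The description of CF policies follows from (ii) and Lemma~\ref{lem:as}.
\end{proof}

\section{Proofs of Theorem~\ref{thm:opt} and Corollary~\ref{cor:rec}}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
We work with the weights in \eqref{eq:weights}, as in the sequence form of a game \citep{stengel}. Call a family of random variables $\rho_t^{\ba}\in[0,1]$, indexed by finite sequences $\ba_t$, a \emph{fair plan} if
\[
\rho_0=1,\qquad\sum_{a_t}\rho_t^{\ba}=\rho_{t-1}^{\ba}\ \text{ a.s.},\qquad\rho_t^{\ba}\text{ is $\cG_t^{\ba}$-measurable}.
\]
Define its value as $J(\rho)=\sum_{t\ge1}\gamma^{t-1}\sum_{\ba_t}\E[\rho_t^{\ba}R_t^{\ba}]$. The fields $\cG_t^{\ba}$ increase with $t$. By Lemma~\ref{lem:as} and \eqref{eq:weights}, the weights of a CF policy therefore form a fair plan with the same value.

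By Theorem~\ref{thm:char}, given $\cG_t^{\ba}$ the pair $(X_t^{\ba},U_{t+1})$ has law $B_t^{\ba}\otimes\nu$, and $B_{t+1}^{\ba}=\Psi(B_t^{\ba},a_t,c(B_t^{\ba},a_t,U_{t+1}))$. Hence
\[
\E\big[R_t^{\ba}+\gamma V(B_{t+1}^{\ba})\bigm|\cG_t^{\ba}\big]=Q(B_t^{\ba},a_t).
\]
For a fair plan, put
\[
v_t=\sum_{\ba_{t-1}}\E[\rho_{t-1}^{\ba}V(B_t^{\ba})]=\sum_{\ba_t}\E[\rho_t^{\ba}V(B_t^{\ba})].
\]
The two sums agree because $B_t^{\ba}$ does not depend on $a_t$. It follows that
\[
\sum_{\ba_t}\E[\rho_t^{\ba}R_t^{\ba}]=v_t-\gamma v_{t+1}-\sum_{\ba_t}\E\big[\rho_t^{\ba}\{V(B_t^{\ba})-Q(B_t^{\ba},a_t)\}\big].
\]
The sequence $v_t$ is bounded and $v_1=J^*$. Multiplying by $\gamma^{t-1}$ and summing gives
\begin{equation}\label{eq:gap}
J(\rho)=J^*-\sum_{t\ge1}\gamma^{t-1}\sum_{\ba_t}\E\big[\rho_t^{\ba}\{V(B_t^{\ba})-Q(B_t^{\ba},a_t)\}\big].
\end{equation}
Every term in the sum is nonnegative. The policy $\popt$ is CF by Theorem~\ref{thm:char}, and it makes every term zero. This proves (i). Statement (ii) follows from \eqref{eq:gap} and \eqref{eq:weights}.

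For (iii), let $\rho^{(m)}$ be the weights of $\pi^{(m)}$. Pass to a subsequence along which $J(\pi^{(m)})$ tends to its upper limit. There are countably many indices $\ba_t$, and the weights are bounded. By weak compactness in $L^2$ and a diagonal argument, we may assume that each $\rho_t^{(m),\ba}$ converges weakly to some $\rho_t^{\ba}$. The bounds, the summation identities and measurability with respect to $H_t^{\ba}$ pass to the limit, since they define closed convex sets.

By Lemma~\ref{lem:as}, each factor of $\rho_t^{(m),\ba}$ is within $o(1)$ in $L^2$ of a $[0,1]$-valued function of $\bar U_t$. The same is then true of the product. So the weak limit $\rho_t^{\ba}$ also lies in the closed subspace of functions of $\bar U_t$, and $\rho$ is a fair plan. For each $t$, the expected reward $\sum_{\ba_t}\E[\rho_t^{(m),\ba}R_t^{\ba}]$ converges to that of $\rho$, and it is bounded by $R_{\max}$ in absolute value. Dominated convergence and \eqref{eq:gap} give $\lim_mJ(\pi^{(m)})=J(\rho)\le J^*$.
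\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rec}]
Recoverability gives $\cG_t^{\ba}=\sigma(\bar U_t)$ up to null sets. Since $Z$ is independent of $\bar U_t$, Theorem~\ref{thm:char}(ii) yields the formula for $B_t$. Theorem~\ref{thm:opt}(i) then gives the first conclusion.

For the second, consider the following policy. At time $t$ it recovers $\bar U_t$, simulates $\popt$ from the start in group $z^{(1)}$ with this noise, and plays the $t$-th simulated action. Its decision is the same function of $\bar U_t$ whatever the attribute and the actual past actions. By Theorem~\ref{thm:char}(i) and induction on $t$, the policy $\popt$ almost surely generates the same actions in every group from the same noise. The new policy therefore generates the actions of $\popt$ and has value $J^*$.
\end{proof}

\section{Proof of Proposition~\ref{prop:mono}}

\begin{proof}
Fix $(b,a)$ and suppress $a$. By right continuity,
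$\operatorname{dist}(v,L_j(x))=\inf_{y\in\mathbb Q}|v-F_j(y\mid x)|$,
which is Borel in $x$ and $1$-Lipschitz in $v$. The set $L_j(b)$ is the zero set of the continuous function $v\mapsto\int\operatorname{dist}(v,L_j(x))\,b(dx)$. It is therefore closed, and it contains $0$ and $1$. Applying its definition to a countable dense subset shows that
\begin{equation}\label{eq:incl}
L_j(b)\subseteq L_j(x)\qquad\text{for $b$-a.e.\ }x.
\end{equation}

Call the components of $(0,1)\setminus L$ the \emph{gaps} of $L$. The gaps of $L_j(x)$ are the intervals $(F_j(y-\mid x),F_j(y\mid x))$ at the atoms $y$. The function $f_j(x,\cdot)$ agrees almost everywhere with the quantile function of $F_j(\cdot\mid x)$. Hence
\begin{equation}\label{eq:rank}
F_j\big(f_j(x,u^j)\mid x\big)=\lceil u^j\rceil_{L_j(x)}\qquad\text{for a.e.\ }u^j,
\end{equation}
and applying the quantile function to either side returns $f_j(x,u^j)$ almost everywhere. So $f(x,\cdot)$ and $(\lceil u^j\rceil_{L_j(x)})_j$ generate the same $\sigma$-field up to null sets.

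We next give a local criterion. For closed sets $L_1,\dots,L_d$ containing $0$ and $1$, conditional expectation given $(\lceil u^j\rceil_{L_j})_j$ is a product of $d$ commuting orthogonal projections. The $j$-th one averages over $u^j$ within each gap of $L_j$ and changes nothing where $u^j\in L_j$. A function is fixed by the product exactly when it is fixed by every factor. So a bounded $g$ is almost everywhere a function of these rounded values if and only if, for each $j$, its distributional derivative $\partial_jg$ vanishes on the open set $\{u:u^j\notin L_j\}$.

Let $\Gamma\in\cC_{b,a}$ and $v\in(0,1)\setminus L_j(b)$. Then $v\notin L_j(x)$ for a set of $x$ of positive $b$-measure. For at least one such $x$, the indicator $1_\Gamma$ is almost everywhere a function of $f(x,\cdot)$. By the criterion, $\partial_j1_\Gamma$ vanishes on a neighborhood of $\{u^j=v\}$. Vanishing of a distribution is a local property, so $\partial_j1_\Gamma$ vanishes on all of $\{u^j\notin L_j(b)\}$. By the criterion again, $1_\Gamma$ is almost everywhere a function of $(\lceil u^j\rceil_{L_j(b)})_j$.

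Conversely, $\lceil\lceil v\rceil_L\rceil_{L'}=\lceil v\rceil_{L'}$ whenever $L'\subseteq L$. With \eqref{eq:incl} and \eqref{eq:rank}, this gives
\[
\lceil u^j\rceil_{L_j(b)}=\big\lceil F_j(f_j(x,u^j)\mid x)\big\rceil_{L_j(b)}\qquad b\otimes\nu\text{-a.e.}
\]
So the rounded values are $\cC_{b,a}$-measurable. The last claim of the proposition follows from this display, Theorem~\ref{thm:char}(ii) and \eqref{eq:weights}.
\end{proof}

\section{Proof of Theorem~\ref{thm:min}}

\begin{proof}
Let $Z$ be uniform on $\{1,2\}$ and let $\cA=\{0,1\}$. The state is $S_t=(I_t,E_t,N_t)\in\{1,2\}\times\{0,1\}^2$, with $S_1=(1,0,0)$. The noise $U_{t+1}=(I_{t+1},E_{t+1},O_{t+1})$ is uniform on the same set, and its first two coordinates are copied into the state. Finally,
\[
N_{t+1}=\begin{cases}E_{t+1},&\text{if }Z=I_{t+1}\text{ and }O_{t+1}=1,\\ N_t,&\text{otherwise,}\end{cases}
\qquad R_t=A_tN_t(3-2Z).
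\]

\paragraph{Optimal actions.}
Every outcome reveals $(I,E)$. Given $(I,E)$, the outcome in the group $z\ne I$ does not depend on $O$. Since $B_t$ gives positive mass to both groups, $\cC_{B_t,a}=\sigma(I,E)$ for $t\ge1$. Thus $B_t$ is determined by $(I_t,E_t)$ and the two numbers $\beta_t^z=B_t(N=1\mid Z=z)$. These start at zero and satisfy
\[
\beta_{t+1}^z=\begin{cases}(\beta_t^z+E_{t+1})/2,&z=I_{t+1},\\ \beta_t^z,&z\ne I_{t+1}.\end{cases}
\]
Actions do not affect this recursion, so $Q(B_t,1)-Q(B_t,0)=(\beta_t^1-\beta_t^2)/2$. By Theorem~\ref{thm:opt}(ii), at every history of positive probability, an optimal CF policy plays $1$ if $\beta_t^1>\beta_t^2$ and plays $0$ if $\beta_t^1<\beta_t^2$.

\paragraph{Distinguishing histories.}
We use the Myhill--Nerode argument from automata theory. Suppose that two histories of positive probability at time $t$ have the same $(M_t,X_t)$ but different pairs $\beta\ne\tilde\beta$. Say $\beta^1<\tilde\beta^1$. A difference in the second coordinate is treated in the same way, with the groups exchanged.

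Extend both histories by the same $k$ noise values, all with $I=2$ and $O=0$. The pairs $(M,X)$ agree at the start, so at each step we can give both histories the same action of positive probability. The outcomes and memories then continue to agree.

The first coordinates $\beta^1,\tilde\beta^1$ do not change. The second coordinates become $2^{-k}(\beta^2+\ell)$ and $2^{-k}(\tilde\beta^2+\ell)$, where the chosen bits $E$ can produce any $\ell\in\{0,\dots,2^k-1\}$. For large $k$ we can place both numbers strictly between $\beta^1$ and $\tilde\beta^1$. Optimality then requires action $0$ after the first extended history and action $1$ after the second. Both have positive probability, and the controller uses the same action law after each. This is a contradiction, so $(M_t,X_t)$ determines $B_t$.

\paragraph{Counting.}
Consider histories with $Z=2$, $I_2=\dots=I_t=1$ and $E_t=0$. All of them end in $X_t=(2,(1,0,0))$. Each choice of $E_2,\dots,E_{t-1}$ has positive probability and gives a different value of $\beta_t^1=\sum_{i=2}^t2^{i-t-1}E_i$. Hence $M_t$ takes at least $2^{t-2}$ values.
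\end{proof}

\section{Proof of Theorem~\ref{thm:learn}}

\begin{proof}
The $\ell_1$ distance between two laws is twice their largest difference on a set. By Hoeffding's inequality and a union bound over rows and subsets of $\cY$,
\[
\Pr\Big(\max_{x,a}\|\hat P_{x,a}-P_{x,a}\|_1>\eta\Big)\le m\,2^{|\cY|}e^{-n\eta^2/2}=\alpha.
\]
Work on the complementary event. Then $P\in\hat\cM$, and $\|\tilde P_{x,a}-P_{x,a}\|_1\le2\eta$ for every row. The policy $\hat\pi$ is defined on all histories, because the map $\hat c$ is defined everywhere.

\paragraph{Regret.}
We use the simulation argument of \citet{kearns}. Run $\hat\pi$ under $P$ and under $\tilde P$, coupling each transition maximally while the histories agree. Each transition separates them with probability at most $\eta$, and $R_t$ is determined by the first $t+1$ transitions. Hence
\[
|J_P(\hat\pi)-J_{\tilde P}(\hat\pi)|\le2R_{\max}\eta\sum_{t\ge1}(t+1)\gamma^{t-1}\le\frac{4R_{\max}\eta}{(1-\gamma)^2}.
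\]
By Theorem~\ref{thm:opt} and the choice of $\tilde P$, we have $J_{\tilde P}(\hat\pi)=J^*(\tilde P)\ge J^*(P)-R_{\max}\eta$. This proves (i).

\paragraph{Unfairness.}
Generate the histories of groups $z$ and $z'$ under both tables, from the same noise and the same actions $\ba$. While the two histories of one group agree, their next outcomes differ with conditional probability at most $2\Lambda\eta$. So, with probability at least $1-4\Lambda\eta t$, each of the two groups has the same history up to time $t$ under both tables.

Under $\tilde P$, the deterministic policy $\hat\pi$ is CF. Since $p$ is positive, Lemma~\ref{lem:as} shows that its decisions in the two groups agree almost surely under $\tilde P$. This proves (ii).

\paragraph{Exact fairness.}
Replacing $P$ by $\tilde P$ changes each probability $\nu\{f(x,a,U)=y,\ f(x',a,U)=y'\}$ by at most $4\Lambda\eta$. If $4\Lambda\eta<\Delta$, every positive one remains positive. For fixed $z,z',\ba$, the probability that the two counterfactual histories up to time $t$ equal a given pair is a product of $t$ such numbers. So every pair that is possible under $P$ is also possible under $\tilde P$, and $\hat\pi$ makes the same decision on both of its members. This holds for all $t,z,z'$ and $\ba$, so $\hat\pi$ is CF under $P$.
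\end{proof}

\end{document}
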